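# When does the noise-to-signal ratio of single-trajectory spectra determine a Gaussian process?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the noise-to-signal ratio $\gamma$ of the single-trajectory power spectral density determines a real centered Gaussian process with continuous covariance and positive variance. Among stationary processes, the frequency dependence of $\gamma$ at one observation time $T$ determines the autocovariance on $[0,T]$ up to a constant factor. For non-stationary processes we use all observation windows, and assume that one of the two processes compared is nowhere of rank one and obeys a mild regularity condition. There is then exactly one further ambiguity: $\gamma$ cannot tell an exponentially amplified stationary process from its exponentially damped counterpart. Finally, windows starting at time zero suffice to identify fractional Brownian motion, scaled Brownian motion and a class of linear Langevin processes, up to amplitude, among all the Gaussian processes considered.

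Keywords: Single-trajectory power spectral density, Gaussian stochastic processes, Noise-to-signal ratio, Inverse problems

## 1. Introduction

A trajectory $X(t)$ recorded in a window $J=[a,b]$ of length $T=b-a$ has the power spectral density (PSD)

$$S(\omega,J)=\frac1T\left|\int_a^b dt\,e^{i\omega t}X(t)\right|^2 .\tag{1}$$

Most often $a=0$, while $a>0$ describes a measurement started after a waiting time (see, e.g., [1]). The mean of this random variable and its noise-to-signal ratio are

$$\mu(\omega,J)=\overline{S(\omega,J)},\qquad \gamma(\omega,J)=\frac{\sqrt{\operatorname{var}S(\omega,J)}}{\mu(\omega,J)},\tag{2}$$

where the overbar is the ensemble average.

Squarcini, Marinari, Oshanin, Peliti and Rondoni [2] proved that $1\le\gamma\le\sqrt2$ for every centered Gaussian process, and that the law of $S/\mu$ depends on the process only through $\gamma$. The ratio has been computed for Brownian motion [3], fractional Brownian motion [4], scaled Brownian motion [5], the Brownian gyrator [6] and the Ornstein–Uhlenbeck process [7,8]. Its high-frequency limit has been proposed as a criterion of anomalous diffusion [4,9]. That limit is the same for all scaled Brownian motions [5], so it does not identify a process.

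These works calculate $\gamma$ for given models and compare the outcomes. The converse question does not seem to have been raised: *which Gaussian processes have the same noise-to-signal ratio?* One might expect there to be very many, because the mean spectrum has been divided out in eq. (2). We show that in three settings almost nothing is lost.

All processes below are real, centered and Gaussian, with a continuous covariance $C_X(s,t)=\overline{X(s)X(t)}$. The variance $v_X(t)=C_X(t,t)$ is positive, except that it may vanish at $t=0$ in Theorem 3. We say that $X$ and $Y$ *match* on $J$ if $\gamma_X(\omega,J)=\gamma_Y(\omega,J)$ on some non-empty open interval of frequencies.

**Theorem 1 (one window).** *Let $X$ and $Y$ be stationary processes on $\mathbb R$, with autocovariances $K_X$ and $K_Y$, and fix $T>0$. They match on $[0,T]$ if and only if $K_Y=cK_X$ on $[0,T]$ for some $c>0$.*

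For the second result, call $X$ *nowhere of rank one* if there is no interval on which it is a deterministic function times a single random variable. Call it *regular* if

- $s\mapsto C_X(s,t)$ is locally absolutely continuous for every $t$;
- $DC_X$ and $D^2C_X$ exist and are continuous, where $D\Phi(s,t)=\partial_u\Phi(s+u,t+u)|_{u=0}$.

The trajectories may be rough. All the models listed above are regular and nowhere of rank one on $(0,\infty)$.

**Theorem 2 (all windows).** *Let $X$ and $Y$ be defined on an open interval $I$. Suppose that $X$ is nowhere of rank one, and is either regular or the restriction of a stationary process. Then $X$ and $Y$ match on every window in $I$ if and only if, for some $c>0$, either $C_Y=cC_X$ or*

$$C_X(s,t)=e^{\lambda(s+t)}K(t-s),\qquad C_Y(s,t)=c\,e^{-\lambda(s+t)}K(t-s)\tag{3}$$

*for some real $\lambda\ne0$ and some function $K$.*

For the standard diffusion models the waiting time need not be varied.

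**Theorem 3 (windows starting at zero).** *Let $X$ and $Y$ be defined on $[0,T_0)$, with $T_0\le\infty$, and let $X$ be one of the following:*

1. *fractional Brownian motion, $C_X=\frac12(s^\alpha+t^\alpha-|t-s|^\alpha)$ with $0<\alpha<2$;*
2. *scaled Brownian motion, $C_X=\min(s,t)^\alpha$ with $\alpha>0$;*
3. *a process with $v_X(0)=0$ and $v_X'(0)>0$ whose covariance is three times continuously differentiable on the triangle $0\le s\le t<T_0$.*

*Then $X$ and $Y$ match on $[0,T]$ for every $T<T_0$ if and only if $C_Y=cC_X$ for some $c>0$.*

The third class contains the Ornstein–Uhlenbeck process and the coordinates of the Brownian gyrator, started from the origin. In Theorems 2 and 3 the process $Y$ is subject only to the standing assumptions. In particular, no parametric form, self-similarity or stationarity of increments is required of it.

In Section 2 we continue $\gamma$ to complex frequencies. Sections 3, 4 and 5 prove the three theorems. Since $\gamma$ is insensitive to a constant factor, the "if" parts need proof only for the pairs (3). Section 6 discusses the hypotheses and two consequences, and Section 7 concludes.

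## 2. The noise-to-signal ratio at complex frequencies

For a window $J$ and complex $p$, define

$$q(p)=\iint_{J^2}ds\,dt\,C(s,t)\,e^{p(s+t-a-b)},\qquad m(p)=\iint_{J^2}ds\,dt\,C(s,t)\,e^{p(t-s)}.\tag{4}$$

Both functions are entire, of exponential type, and real on the real axis. We also have

$$m(p)=2\int_0^Td\tau\,\cosh(p\tau)\int_a^{b-\tau}dt\,C(t,t+\tau),\tag{5}$$

so $m$ is even and does not vanish identically. We write $\check f(p)=f(-p)$. Wick's theorem gives $T\mu=m(i\omega)$ and

$$\gamma^2-1=\frac{q(i\omega)\,\check q(i\omega)}{m(i\omega)^2}.\tag{6}$$

This is the variance formula of [2] in complex notation. If $X$ and $Y$ match on $J$, analytic continuation yields

$$h^2=\frac{q_Y\check q_Y}{q_X\check q_X},\qquad\text{where}\quad h=\frac{m_Y}{m_X}.\tag{7}$$

Thus a pole of $h$ must be both a zero of $m_X$ and a *multiple* zero of $q_X\check q_X$. All three proofs begin by showing that such points are rare. The use of complex zeros to recover a transform from its modulus goes back to phase retrieval [10]. The combination of exponentially small errors with Phragmén–Lindelöf theorems, used below, is familiar from inverse spectral theory [11].

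For real $x$, a change of variables gives

$$\begin{aligned}e^{-xT}q(x)&=\iint_{[0,T]^2}ds\,dt\,C(b-s,b-t)\,e^{-x(s+t)},\\ e^{-xT}q(-x)&=\iint_{[0,T]^2}ds\,dt\,C(a+s,a+t)\,e^{-x(s+t)},\end{aligned}\tag{8}$$

and the same formula for $e^{-xT}m(x)$ with $C(a+s,b-t)$. By continuity of $C$, as $x\to+\infty$,

$$x^2e^{-xT}q(x)\to v(b),\quad x^2e^{-xT}q(-x)\to v(a),\quad x^2e^{-xT}m(x)\to C(a,b).\tag{9}$$

We call a collection of points *sparse* if $o(r)$ of them, counted with multiplicity, lie in $|p|\le r$. An entire function $f$ has *type zero* if $|f(p)|\le e^{o(|p|)}$. A quotient of two such functions will be called *small*. Small functions form a field that is closed under differentiation and reflection, and their poles are sparse by Jensen's formula.

Besides Hadamard's factorisation and the Phragmén–Lindelöf theorems for a half-plane, we use three classical facts.

**(F1)** If $W$ is integrable and the smallest interval supporting it has length $L$, then $\int du\,W(u)e^{pu}$ has $Lr/\pi+o(r)$ zeros in $|p|\le r$ (Titchmarsh [12]).

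**(F2)** An entire function of type zero vanishes identically if it decays exponentially along a ray. It is a polynomial if it is polynomially bounded on a line [13, chs. 5, 6].

**(F3)** If the non-zero points $z_k$ are sparse, then $\sum_k\ln(1+r^2/|z_k|^2)=o(r)$.

The first assertion of (F2) extends at once to small functions. A small function without zeros or poles has the form $e^{c_1p+c_2}$ by Hadamard's theorem, and is therefore constant.

**Lemma.** *Let $X$ and $Y$ match on $J$. Suppose that neither $e^{-xT}q_X(x)$ nor $e^{-xT}q_X(-x)$ decays exponentially, as is the case when $v_X(a),v_X(b)>0$. If the poles of $h$ are sparse, then $h=P/Q$ with $P$ and $Q$ even, entire and of type zero.*

*Proof.* Both $q_X$ and $q_Y$ are transforms of continuous functions supported in $[-T,T]$. For $q_X$ the hypothesis excludes any smaller interval. By (F1), the number of zeros of $q_Y$ in $|p|\le r$ exceeds that of $q_X$ by at most $o(r)$. Equation (7) then shows that the zeros of $h$ are sparse as well. Each of $m_X$ and $m_Y$ has a Hadamard product $cp^{2l}\prod(1-p^2/z_k^2)$. Cancel the common factors and apply (F3). ∎

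## 3. Stationary processes

Let $X$ be stationary, with $K(\tau)=\int d\sigma(\nu)\,e^{i\nu\tau}$ for a finite, positive, symmetric measure $\sigma$. Then $q$ is even, and

$$q(i\omega)=\frac2\omega\int d\sigma(\nu)\,\frac{\cos\nu T-\cos\omega T}{\omega-\nu},\qquad m(i\omega)=2\int d\sigma(\nu)\,\frac{1-\cos(\omega-\nu)T}{(\omega-\nu)^2}.\tag{10}$$

Suppose first that $|K(T)|<K(0)$. Then $m(i\omega)>0$ for all real $\omega$, since otherwise $e^{i\nu T}$ would be constant $\sigma$-almost everywhere.

To locate the zeros of $q$, we claim that for each $\epsilon>0$ the inequality

$$\left|\tfrac12\omega^2q(i\omega)-K(T)+K(0)\cos\omega T\right|\le\epsilon\tag{11}$$

fails only on a subset of $[0,r]$ of measure $o(r)$. Split the first integral in (10) at $|\nu|=L$, and let $\eta=\sigma(|\nu|>L)$. The contribution of $|\nu|\le L$ to $\frac12\omega^2q(i\omega)$ differs from $K(T)-K(0)\cos\omega T$ by at most $2\eta+o(1)$ as $\omega\to\infty$.

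For the remainder we use the weak-type inequality [14]. It states that, for a finite signed measure $\rho$, the principal value $\int d\rho(\nu)/(\omega-\nu)$ exists almost everywhere and exceeds $y$ in modulus on a set of measure at most $c_0\|\rho\|/y$. Here $c_0$ is an absolute constant. Apply this to the tails of $d\sigma$ and of $\cos(\nu T)\,d\sigma$. The remainder exceeds $\epsilon/2$ in modulus on a subset of $[0,r]$ of measure at most $8c_0\eta r/\epsilon$. As $\eta$ can be made arbitrarily small, the claim follows.

Take $\epsilon=(K(0)-|K(T)|)/2$. Each open interval $(k\pi/T,(k+1)\pi/T)$ contains two subintervals of fixed length on which $K(T)-K(0)\cos\omega T$ is respectively above $\epsilon$ and below $-\epsilon$. By (11), $q(i\omega)$ changes sign in all but $o(r)$ of the open intervals lying in $[-r,r]$. This accounts for $2Tr/\pi-o(r)$ zeros, so (F1) gives:

$$\text{the zeros of }q\text{ that lie off the imaginary axis, or on the lattice }i\pi\mathbb Z/T,\text{ are sparse.}\tag{12}$$

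Let $Y$ be any process matching $X$, stationary or not. By (7), the poles of $h$ are among the zeros of $q_X$, with multiplicity. None is on the imaginary axis, where $m_X>0$. Hence (12) and the Lemma show that $h=P/Q$ is small.

We now prove Theorem 1. When both processes are stationary, eq. (7) reads $(m_X/q_X)^2=(m_Y/q_Y)^2$. By (9), the number $|K(T)|/K(0)$ is the same for $X$ and $Y$.

Assume that this number is less than one. We have $q_Y=\pm hq_X$, and the sign is positive because $q(0)=m(0)>0$ for both processes. Introduce

$$A(p)=\int_0^Td\tau\,K(\tau)e^{-p\tau},\qquad R(p)=\int_0^Td\tau\,(T-\tau)K(\tau)e^{-p\tau}.$$

Direct integration in (4) gives

$$pq=e^{pT}A-e^{-pT}\check A,\qquad m=R+\check R,\qquad (e^{pT}A)'=e^{pT}R.\tag{13}$$

Consider the entire functions

$$U=e^{pT}(QA_Y-PA_X),\qquad V=QR_Y-PR_X .$$

The relations $Qq_Y=Pq_X$ and $Qm_Y=Pm_X$ say that $U$ is even and $V$ is odd. Now $e^{pT}A$ is bounded in the left half-plane, and $R$ is bounded in the right one. By parity, $U$ and $V$ therefore have type zero.

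Thus $u=U/Q$ is small and even, and $w=V/Q$ is small and odd. Differentiating $e^{pT}A_Y=h\,e^{pT}A_X+u$ and using (13), we find

$$w=h'A_X+e^{-pT}u'.\tag{14}$$

If $h$ were not constant, we would have $A_X=E_1-e^{-pT}E_2$, where $E_1=w/h'$ and $E_2=u'/h'$ are small and even. The first identity in (13) would become

$$pq_X=2E_1\sinh pT.$$

Then $q_X$ would vanish on the whole lattice $i\pi\mathbb Z/T$ apart from a sparse set, contradicting (12). So $h$ is a constant $c$, and eq. (5) gives $K_Y=cK_X$ on $[0,T]$.

It remains to treat the case $K(T)=\varepsilon K(0)$, with a sign $\varepsilon=\pm1$ that may depend on the process. Here $e^{i\nu T}=\varepsilon$ holds $\sigma$-almost everywhere. Let $G(\omega)=\int d\sigma(\nu)/(\omega-\nu)$, which has no zeros in $\operatorname{Im}\omega>0$. Equation (10) reduces to

$$q(i\omega)=2(\varepsilon-\cos\omega T)\,\frac{G(\omega)}{\omega},\qquad m(i\omega)=-2(1-\varepsilon\cos\omega T)\,G'(\omega).$$

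Hence $(m/q)^2=(\omega G'/G)^2$, and matching implies $G_Y=cG_X^{\pm1}$. Both transforms tend to zero as $\omega\to i\infty$, so the exponent is $+1$. Stieltjes inversion gives $\sigma_Y=c\sigma_X$, which completes the proof of Theorem 1.

## 4. Arbitrary windows and the exceptional pairs

We turn to Theorem 2. For the pairs (3), the reflection $t\mapsto a+b-t$ turns $C_X$ into a constant multiple of $C_Y$ on $J^2$. The PSD (1) is invariant under this reflection, so these pairs match on every window.

Conversely, suppose that $X$ and $Y$ match on every window, and write $h_J$ for the ratio in (7). Call $[a,b]$ *good* if $C_X(a,b)^2<v_X(a)v_X(b)$. For fixed $s$, the set of $t$ with $C_X(s,t)^2=v_X(s)v_X(t)$ is closed. It has empty interior because $X$ is nowhere of rank one. In particular, good windows are dense.

**The ratio $h_J$ is small on good windows.** For stationary $X$ this was shown in Section 3. Let $X$ be regular, shift time so that $J=[0,T]$, and drop the subscript $X$. Put $\zeta=e^{pT}$ and $g_t(p)=\int_0^Tds\,C(s,t)e^{ps}$. Integration by parts and the Riemann–Lebesgue lemma give, as $|p|\to\infty$ in the plane,

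$$pg_t(p)=C(T,t)\,\zeta-C(0,t)+o(1+|\zeta|),\qquad t=0,T.\tag{15}$$

Integration by parts parallel to the diagonal gives, for $\Phi=C$ and $\Phi=DC$,

$$\iint_{J^2}ds\,dt\,(D\Phi+2p\Phi)\,e^{p(s+t)}=2\int_0^Tds\,[\zeta\,\Phi(s,T)-\Phi(s,0)]\,e^{ps}.$$

The choice $\Phi=DC$ shows that $p\iint DC\,e^{p(s+t)}=o(1+|\zeta|^2)$. The choice $\Phi=C$, together with (15), then yields

$$p^2e^{pT}q(p)=\Pi(\zeta)+o(1+|\zeta|^2),\qquad \Pi(\zeta)=v(T)\zeta^2-2C(0,T)\zeta+v(0).\tag{16}$$

On a good window, $\Pi$ has two distinct, non-real, complex conjugate roots.

Suppose that $h$ has poles $p_n\to\infty$. Since $h$ is even, we may assume that $q(p_n)=0$. Along a subsequence, $e^{p_nT}$ tends to a root $\zeta_0$ of $\Pi$. The left-hand side of (16), evaluated at $p_n+z$, then converges locally uniformly to $\Pi(\zeta_0e^{zT})$. By Hurwitz's theorem, for large $n$ the zero $p_n$ is simple and is the only zero of $q$ within a fixed distance of $p_n$.

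As $p_n$ is a multiple zero of $q\check q$, we must have $q(-p_n)=0$. Hence $1/\zeta_0$ is also a root of $\Pi$, so that $|\zeta_0|=1$ and $\operatorname{Re}p_n\to0$. The complex conjugate of $-p_n$ is a zero of $q$ at distance $2|\operatorname{Re}p_n|$ from $p_n$. For large $n$ it must coincide with $p_n$, and so $p_n=i\omega_n$ is imaginary.

The condition $m(i\omega_n)=0$ now means that $\int_Jdt\,e^{i\omega_nt}X(t)=0$ almost surely. Therefore $g_0(p_n)=0$, and (15) gives $C(0,T)\zeta_0=v(0)>0$. This is impossible for non-real $\zeta_0$. Thus $h$ has finitely many poles, and it is small by the Lemma.

**The ratio $h_J$ does not depend on frequency.** Given a good window $[a,b]$, choose $a'<b'$ in its middle third so that $[a',b]$, $[a,b']$ and $[a',b']$ are good. Among these four windows, by (8) and (9), $e^{-xT}q(x)$ depends only on the right endpoint and $e^{-xT}q(-x)$ only on the left one, up to factors $1+O(e^{-\delta x})$ with $\delta>0$. This holds for both processes. Equation (7) therefore gives

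$$\left(\frac{h_{[a,b]}(x)\,h_{[a',b']}(x)}{h_{[a,b']}(x)\,h_{[a',b]}(x)}\right)^2=1+O(e^{-\delta x}),\qquad x\to+\infty.\tag{17}$$

The left-hand side is small, so by (F2) it equals $1$ identically.

Up to sign, $h_{[a,b]}$ is thus a product of powers $\pm1$ of the ratios of three good subwindows, each of length at most $2T/3$. By iteration, it is a finite product of this kind over arbitrarily short subwindows.

Fix any complex $p_0$. For both processes, $m(p_0)/(b''-a'')^2-v(a'')$ tends to zero with the length of a subwindow $[a'',b'']\subset[a,b]$, uniformly in its position. Short subwindows therefore contribute neither a zero nor a pole at $p_0$. Hence $h_{[a,b]}$ has no zeros or poles, and it is constant.

The constant is positive because $m(i\omega)\ge0$, and its square is fixed by (7) and (9). With $f=\sqrt{v_Y/v_X}$ we obtain

$$m_Y(p)=f(a)f(b)\,m_X(p).\tag{18}$$

By continuity this holds on all windows. The last limit in (9) now gives

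$$C_Y(a,b)=f(a)f(b)\,C_X(a,b).\tag{19}$$

**The factor $f$ is exponential.** Put $k_\tau(t)=C_X(t,t+\tau)$. Equations (5) and (18), with $d=b-\tau$, imply

$$\int_a^d dt\,C_Y(t,t+\tau)=f(a)f(d+\tau)\int_a^d dt\,k_\tau(t).\tag{20}$$

Taking $\tau=0$ shows that $f$ is continuously differentiable. Let $\varphi=f'/f$. The operator $\partial_a\partial_d$ annihilates the left-hand side of (20), so

$$\varphi(a)\varphi(d+\tau)\int_a^d dt\,k_\tau(t)+\varphi(a)k_\tau(d)-\varphi(d+\tau)k_\tau(a)=0.\tag{21}$$

Letting $d\to a$ gives $[\varphi(a)-\varphi(a+\tau)]\,C_X(a,a+\tau)=0$. The covariance is positive near the diagonal, so $\varphi$ is a constant, say $-2\lambda$.

If $\lambda=0$, eq. (19) says that $C_Y=cC_X$. Otherwise (21) reads $k_\tau(d)-k_\tau(a)=2\lambda\int_a^dk_\tau$, so $e^{-2\lambda t}k_\tau(t)$ is independent of $t$. Together with (19), this is eq. (3). Theorem 2 is proved.

## 5. Processes starting from the origin

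In this section $J=[0,T]$. The only property of $X$ that we use is the following. For each $T$ there are $\kappa,\alpha>0$ such that, as $|p|\to\infty$ in $\operatorname{Re}p\ge0$,

$$p^2e^{-pT}\check q_X(p)=\kappa p^{-\alpha}+v_X(T)e^{-2pT}+o\big(|p|^{-\alpha}+|e^{-2pT}|\big).\tag{22}$$

**Verification of (22).** We have $e^{-pT}\check q(p)=\int_0^{2T}du\,W(u)e^{-pu}$, where

$$W(u)=2\int_{(u-T)_+}^{u/2}ds\,C(s,u-s).$$

In all three classes, $W'$ is absolutely continuous, $W(0)=W'(0)=W(2T)=0$ and $W'(2T)=-v(T)$. Continuity of $W'$ at $u=T$ follows from $C(0,T)=0$. The left-hand side of (22) is therefore $v(T)e^{-2pT}+\int du\,W''e^{-pu}$. We show that, for some $\beta>\alpha/2$,

$$\int_0^{2T}du\,W''e^{-pu}=\kappa p^{-\alpha}(1+o(1))+O\big(|p|^{-\beta}|e^{-pT}|\big)+o\big(|e^{-2pT}|\big).\tag{23}$$

This suffices because $2|p|^{-\alpha/2}|e^{-pT}|\le|p|^{-\alpha}+|e^{-2pT}|$.

In $\operatorname{Re}p\ge0$ one has the standard estimates

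$$\int_0^Ldu\,u^{\alpha-1}e^{-pu}=\frac{\Gamma(\alpha)}{p^{\alpha}}+O\Big(\frac{|e^{-pL}|}{|p|}\Big),\qquad \int_0^Ldu\,(L-u)^{\alpha-1}e^{-pu}=O\big(|p|^{-\min(1,\alpha)}\big).$$

1. For fractional Brownian motion, $W''=\frac\alpha2u^{\alpha-1}$ on $(0,T)$ and $W''=-\alpha(u-T)^{\alpha-1}-\frac\alpha2(2T-u)^{\alpha-1}$ on $(T,2T)$. So (23) holds with $\kappa=\Gamma(\alpha+1)/2$ and $\beta=\min(1,\alpha)$.
2. For scaled Brownian motion, $W''=\alpha2^{-\alpha}u^{\alpha-1}-2\alpha(u-T)^{\alpha-1}\mathbf 1_{u>T}$. So (23) holds with $\kappa=2^{-\alpha}\Gamma(\alpha+1)$ and $\beta=\alpha$.
3. In the third class, $W''$ is continuously differentiable on $[0,T]$ and on $[T,2T]$, and $W''(0)=v'(0)/2$. One more integration by parts gives (23) with $\alpha=\beta=1$ and $\kappa=v'(0)/2$.

**The ratio $h$ is rational.** By (22), $p^2e^{-pT}q_X(p)\to v_X(T)$ along both directions of the imaginary axis. This function is polynomially bounded in the right half-plane, so by Phragmén–Lindelöf the limit holds uniformly there. Hence $q_X$ has only finitely many zeros with $\operatorname{Re}p\ge0$.

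Let $z\to\infty$ through the zeros of $\check q_X$, which eventually lie in the right half-plane. Equation (22) gives $v_X(T)e^{-2zT}\sim-\kappa z^{-\alpha}$, and so

$$\operatorname{Re}z\to+\infty.\tag{24}$$

Moreover, the left-hand side of (22) at $p=z+y$, divided by $\kappa z^{-\alpha}$, converges locally uniformly to $1-e^{-2yT}$. By Hurwitz's theorem these zeros are eventually simple.

Thus $q_X\check q_X$ has finitely many multiple zeros, $h$ has finitely many poles, and the Lemma applies with a polynomial $Q$. On the imaginary axis, $h=|q_Y/q_X|=o(\omega^2)$ by the Riemann–Lebesgue lemma. By (F2), $h$ is rational. Being even, it is bounded at infinity.

**The ratio $\Theta_T=q_Y/q_X$ is small.** The function $\Theta_T/h$ has modulus one on the imaginary axis and finitely many poles $w_j$ in the right half-plane. These poles are symmetric under conjugation. Set

$$B(p)=\frac{\Theta_T(p)}{h(p)}\prod_j\frac{p-w_j}{p+w_j}.$$

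Then $B\check B=1$. In the right half-plane $B$ is holomorphic and polynomially bounded, and $|B|=1$ on the boundary. Hence $|B|\le1$ there.

Let $z_k$ be the zeros of $B$, all of which have positive real part. Dividing out finitely many Blaschke factors and repeating the last argument, we get for $x>0$

$$|B(x)|^2\le\prod_{|z_k|\le x}\Big(1-\frac{4x\operatorname{Re}z_k}{|x+z_k|^2}\Big)\le\exp\Big(-\frac1x\sum_{|z_k|\le x}\operatorname{Re}z_k\Big).$$

On the other hand, $\Theta_T(x)\to v_Y(T)/v_X(T)>0$ by (9), and $h$ is bounded at infinity. So $|B(x)|$ stays away from zero for large $x$, and

$$\sum_{|z_k|\le x}\operatorname{Re}z_k=O(x).\tag{25}$$

Since $\Theta_T/h=h\check q_X/\check q_Y$, all but finitely many $z_k$ are zeros of $\check q_X$. Comparison of (24) and (25) shows that the $z_k$ are sparse. Summing (25) over dyadic annuli also gives $\sum_k\operatorname{Re}(1/z_k)<\infty$.

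Form $N(p)=\prod_k(1-p/z_k)$, grouping conjugate factors. On $|p|=r$, a conjugate pair is bounded in modulus by $[1+2r\operatorname{Re}(1/z_k)]\,[1+r^2/|z_k|^2]$. The product therefore converges, and by (F3) and dominated convergence it has type zero.

Hadamard's theorem shows that $B\check N/N$ is an exponential. Hence $\Theta_T$ is $e^{c_1p}$ times a small function, with $c_1$ real. If $c_1\neq0$, that small function or its reciprocal would decay exponentially as $x\to+\infty$, because $\Theta_T(x)$ has a positive limit. This contradicts (F2), so $\Theta_T$ is small.

**The ratio $\Theta_T$ is constant.** By (8),

$$\Theta_T(-x)=\frac{\iint_{[0,T]^2}ds\,dt\,C_Y(s,t)\,e^{-x(s+t)}}{\iint_{[0,T]^2}ds\,dt\,C_X(s,t)\,e^{-x(s+t)}}.$$

Changing $T$ alters both integrals by exponentially small amounts, while the denominator decays only as a power of $x$. By (F2), $\Theta_T=\Theta$ is independent of $T$.

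We next show that, for either process and any fixed $p$, there is a $T$ with $q(p)\ne0$. Let $\Xi(t)$ be the integral of the process over $[0,t]$, and let $\|\cdot\|$ denote the root mean square. Choose $T\in(0,\epsilon]$ maximising $\|\Xi\|$ on $[0,\epsilon]$. The maximum is positive because $v(t)>0$ for $t>0$. Integration by parts gives

$$e^{-pT}q(p)=\overline{\Big(\Xi(T)-p\int_0^Tdt\,e^{p(t-T)}\Xi(t)\Big)^2}=\|\Xi(T)\|^2\,(1+O(\epsilon)),$$

which is non-zero for small $\epsilon$.

Applied to $X$, this shows that $\Theta$ has no poles. Applied to $Y$, it shows that $\Theta$ has no zeros. Thus $\Theta$ is a constant $c$, which is positive by (9). Differentiating $e^{pT}q_Y=c\,e^{pT}q_X$ with respect to $T$, we obtain

$$\int_0^Tds\,[C_Y(s,T)-c\,C_X(s,T)]\,e^{ps}=0$$

for all $p$ and $T$. Hence $C_Y=cC_X$, which proves Theorem 3.

## 6. Limiting cases and symmetries of the noise-to-signal ratio

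The rank condition in Theorem 2 cannot be dropped. If $X(t)=g(t)\xi$ with $g$ deterministic, then $S$ is proportional to $\xi^2$, and $\gamma=\sqrt2$ whatever $g$ is.

Nor can any interval $(t_1,t_2)$ of observation times be left out of Theorem 3. Take a non-zero smooth antisymmetric function $\psi(s,t)$ with compact support in $(t_1,t_2)^2$, and put

$$C_Y(s,t)=\min(s,t)+\epsilon\,(\partial_s^2-\partial_t^2)\psi(s,t).\tag{26}$$

The added term is symmetric and non-zero. For small $\epsilon$, $C_Y$ is a covariance with positive variance for $t>0$, because $\partial_s\partial_tC_Y$ is the kernel of the identity plus an operator of small norm. The operator $\partial_s^2-\partial_t^2$ annihilates $e^{p(t\pm s)}$. Hence $Y$ has exactly the same $\mu$ and $\gamma$ as Brownian motion for every $T\notin(t_1,t_2)$. The same example shows that Theorem 1 fails without stationarity.

The exceptional pairs (3) have a simple physical realisation. Let $\dot w$ be standard white noise and $0<\lambda<k$, and consider

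$$\dot X=-(k-\lambda)X+\sqrt{2k}\,e^{\lambda t}\dot w,\qquad \dot Y=-(k+\lambda)Y+\sqrt{2k}\,e^{-\lambda t}\dot w,\tag{27}$$

with standard Gaussian initial positions independent of the noise. These equations describe a particle in a soft trap in a heated bath, and a particle in a stiff trap in a cooled bath. Their covariances are given by (3) with $K(\tau)=e^{-k|\tau|}$. By the reflection argument of Section 4, on each window the whole random function $\omega\mapsto S/\mu$ has the same law for both. The frequency–frequency correlation coefficients of [7] therefore cannot separate them either.

Two symmetries of $\gamma$ can now be traced back to the process. First, the ratio depends only on the product $\omega T$ for the models of [3–5]. *For $X$ as in Theorem 3, with $T_0=\infty$, this happens if and only if $X$ is self-similar.* Indeed, the property says that $X(\theta t)$ matches $X(t)$ on all windows $[0,T]$, for every $\theta>0$. By Theorem 3 this is equivalent to $C_X(\theta s,\theta t)=c(\theta)C_X(s,t)$. The function $c$ is continuous and multiplicative, and hence a power.

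Second, *for $X$ as in Theorem 2, with $I=(0,\infty)$, the ratio is independent of the waiting time $a$ if and only if $C_X(s,t)=e^{\lambda(s+t)}K(t-s)$ for some real $\lambda$.* Sufficiency is clear. For necessity, apply Theorem 2 to $Y(t)=X(t+u)$. If (3) occurs for some $u>0$, we are done. Otherwise $C_X(s+u,t+u)=c(u)C_X(s,t)$ for all $u>0$. This forces $c(u)=e^{2\lambda u}$ and gives the same form.

## 7. Conclusions

We have shown that the relative fluctuations of the single-trajectory PSD determine the covariance, up to a constant factor, in two settings. One window suffices among stationary Gaussian processes, for the lags that it covers. The windows $[0,T]$ suffice to single out the diffusion models of Theorem 3 among Gaussian processes with continuous covariance and positive variance. In a third setting, that of regular or stationary processes that are nowhere of rank one, the data from all windows leave only the further ambiguity (3).

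These are uniqueness statements for exact data. They rely on analytic continuation and give no error bounds for a ratio estimated from finitely many trajectories. We do not know whether the regularity assumption in Theorem 2 can be removed, or whether windows with a fixed starting point suffice for every process covered by that theorem.
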